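\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Semialgebraic Multi-Index Models and Their Agnostic Mixtures Are Learnable in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an agnostic mixture problem, $k$ parametric functions are fitted to data that follow no generative model. Ghosh \cite{ghosh} analyzes gradient Expectation Maximization (EM) for this problem when the loss is smooth and strongly convex, the components are separated, the misspecification is uniformly small, and the initial point is near the optimum.

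We show that, for prediction, the misspecification bound is the only one of these conditions that is needed, whenever the loss is a semialgebraic function of a fixed number of linear forms. This covers every fixed ReLU or threshold network, hard gating, and mixtures of all of these. If some parameter has conditional risk at most $\sigma$ at every covariate, with margin $\rho$, then a lifted form of gradient EM reaches risk $\sigma+\delta$ under any covariate distribution. For a fixed model and fixed $\delta$, it runs in time $d\exp(O(\log^2(1/\rho)))$ in dimension $d$. For mixtures with real outputs and quasi-convex losses, it returns $k$ predictions whose loss is at most $(1+c)\sigma+\eps$, for any constant $c>0$. For general losses, the exponent is nearly linear in $1/\delta$ and in the algebraic complexity of the loss. This is optimal up to logarithms if Learning With Errors is exponentially hard. The main tool is a reweighting by the Christoffel--Darboux kernel, which clears the denominators of all low-degree rational functions at once.
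\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\{x_t,y_t\}_{t=1}^n$ be independent draws from an unknown distribution $\mathcal D$, with $x_t\in\R^d$. We would like to explain these data by $k$ functions $f_{\theta_1},\dots,f_{\theta_k}$, without supposing that the labels were produced by such functions. Following \cite{pal,gm,ghosh}, a prediction is a list of $k$ labels. If $F_j=F(x,y;\theta_j)$ is the \emph{base} loss of the $j$-th entry, the list is charged the \emph{min-loss} $\min_jF_j$ or the \emph{soft-min} loss
\begin{align}\label{eq:softmin}
\sum_{j=1}^kp_jF_j,\qquad p_j=\frac{e^{-\beta F_j}}{\sum_le^{-\beta F_l}},\quad\beta\ge0 .
\end{align}

Minimizing the min-loss is NP-hard even for two lines \cite{yi}, and the guarantees for EM and alternating minimization in \cite{pal,gm,ghosh} are local. The most general of them \cite{ghosh} allows any $f_\theta$, provided that $F$ is smooth and strongly convex in $\theta$. This proviso excludes most nonlinear fitting functions, such as a sum of two ReLUs under the squared loss. That paper asks whether the proviso can be relaxed, and what other algorithms apply to agnostic mixtures.

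Our starting point is a different hypothesis of \cite{ghosh}, its \emph{misspecification} condition. It requires the best component to have small loss almost surely, and not only on average. We read this as a counterpart of the Massart noise condition in classification. We show that a weaker, conditional version of it permits global learning, with no convexity, smoothness, separation or initialization. The price is that we predict lists and do not recover parameters. The hardness result above does not apply to this task.

In place of convexity we use algebraic structure. The fitting function should depend on $x$ through a bounded number of linear forms, called \emph{indices}, and the level sets of the loss should be cut out by a bounded number of polynomials in the indices. Here are some examples. A loss of a real prediction is \emph{quasi-convex} if its sublevel sets are intervals.

\emph{(a) Mixtures of Generalized Linear Models:} Each component has one index, the link is monotone and the loss is quasi-convex. Two linear polynomials describe a level set. This includes the regression, logistic and support vector examples of \cite{ghosh}, without their ridge terms.

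\emph{(b) Mixtures of Neural Networks:} Take a network with $S$ hidden ReLU or threshold units and a quasi-convex loss. The indices are the first-layer pre-activations together with all later weights and biases. The latter are linear forms once $x$ has a constant coordinate. On each on/off pattern, the pre-activations and the output are polynomials in the indices. Hence $(S+2)2^S$ polynomials of degree at most $S+1$ describe a level set.

\emph{(c) Mixtures of Piecewise Affine Models:} Comparisons between indices select the index that is output. Max-affine regression and experts with hard gating have this form.

\emph{(d) Other Losses:} The zero-one loss of any function of finitely many halfspaces qualifies. So does the capped squared error of a network as in (b) with several outputs.

\subsection{Setup}
We work with a general multi-index model, of which mixtures are a special case. Let $\|x\|\le1$, and let $y$ lie in any measurable space. The target is described by vectors $w_1^*,\dots,w_q^*$ of norm at most one, and its index vector is
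\[
a^*(x)=(\langle w_1^*,x\rangle,\dots,\langle w_q^*,x\rangle)\in[-1,1]^q .
\]
The loss is a function $\ell(a;x,y)\in[0,1]$ of $a\in\R^q$, which the learner can evaluate.

Say that $E\subseteq\R^q$ has \emph{complexity} at most $s$ if there are polynomials $p_1,p_2,\dots$ with $\sum_i(\deg p_i)^2\le s$ whose signs (in $\{-,0,+\}$) at a point determine whether it lies in $E$.

\begin{assumption}[Semialgebraic Loss]\label{asm:alg}
For all $x,y$ and $\tau$, the set $\{a:\ell(a;x,y)>\tau\}$ has complexity at most $s$.
\end{assumption}

The polynomials may depend on $(x,y,\tau)$ in any way. Their coefficients are unrestricted, and the algorithm never sees them. Since $\ell$ may be discontinuous, we measure the target with a margin $\rho\in(0,1)$:
\[
\ell^\rho(a;x,y)=\sup_{\|b-a\|_\infty\le\rho}\ell(b;x,y).
\]

\begin{assumption}[Misspecification]\label{asm:mis}
For a given $\sigma\in[0,1]$,
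\[
\E\big[\ell^\rho(a^*(x);x,y)\,\big|\,x\big]\le\sigma\quad\text{almost surely.}
\]
\end{assumption}

Subject to this bound, the law of $y$ given $x$ is arbitrary. If $\ell$ is $L$-Lipschitz on $[-2,2]^q$ for $\|\cdot\|_\infty$, then $\ell^\rho\le\ell+L\rho$ at $a^*(x)$, so the margin costs only $L\rho$.

In a mixture, $a=(a_1,\dots,a_k)$ consists of $k$ blocks of $q_0$ indices each. The base loss is $F(x,y;\theta_j)=\varphi(a_j;x,y)$, and $\ell$ is the min-loss or the soft-min loss.

Given $x$, our learner produces a distribution $\pi$ on index vectors. We measure it by the \emph{trimmed loss}
\begin{align}\label{eq:trim}
\ell_\delta(\pi;x,y)=\int_0^1\big(\pi\{a:\ell(a;x,y)>\tau\}-\delta\big)_+\,d\tau .
\end{align}
This is the mean loss when the worst $\delta$-fraction of the draws from $\pi$ is charged nothing. No data point is discarded. Clearly
\begin{align}\label{eq:untrim}
\E_{a\sim\pi}\,\ell(a;x,y)\le\ell_\delta(\pi;x,y)+\delta .
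\end{align}

\subsection{Summary of Contributions}
Precise statements are in Section~\ref{subsec:guarantee}. Put
\begin{align}\label{eq:psi}
\Psi=\frac{q^3s}{\delta}\,\log\frac{2s}{\delta}\,\log^2\frac{2qs}{\delta\rho}.
\end{align}
Our main result, Theorem~\ref{thm:main}, gives trimmed loss $\sigma+\eps$ for \emph{every} loss and distribution that satisfy the two assumptions. It uses $n=\eps^{-2}e^{O(\Psi)}$ samples and time $d\,n^{O(q)}$. Margins, norms and Lipschitz constants enter the exponent only through logarithms. Distribution-free methods based on polynomial approximation take time exponential in these quantities, already for one neuron \cite{sss,gkkt}, though they do not need Assumption~\ref{asm:mis}.

Theorem~\ref{thm:mix} specializes this to mixtures. Fix $k$, a ReLU architecture and $c>0$. Let the base loss be quasi-convex in the output and $L$-Lipschitz in the indices, with $L\ge1$. If some $k$ networks have conditional min-loss at most $\sigma$, we obtain a list of exactly $k$ predictions with
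\[
\E[\text{min-loss}]\le(1+c)\,\sigma+\eps
\]
in time $d\exp(O(\log^2(2L/\eps)))$. The same theorem covers the soft-min loss, at a cost that does not depend on $\beta$.

Theorem~\ref{thm:lwe} shows that the factor $s/\delta$ in \eqref{eq:psi} is necessary if Learning With Errors (LWE) is exponentially hard.

The main difficulty is the following. Semialgebraic functions have low-degree rational approximations, and clearing a denominator turns a rational inequality into one that is linear in the monomials of the parameters. Clearing a denominator also reweights the data. A conditional risk bound survives weights that depend on $x$, but not weights that depend on $y$. Our denominators do depend on $y$, which has infinitely many values, so they have no common multiple. We show that one polynomial weight, chosen before $y$ is seen, acts as a common multiple of \emph{all} low-degree denominators, up to a small fraction of its mass.

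\subsection{Other Related Works}
For linear components, \cite{pal} also gives an agnostic algorithm that needs no initialization, with time exponential in $d$. In the generative model of mixed linear regression, much faster algorithms are known \cite{dk,mlr}. Polynomial lifting was used for noiseless switched systems in \cite{vidal}. Online prediction of piecewise affine systems is studied in \cite{block}, with smoothed data and an optimization oracle.

General multi-index models have mostly been learned under Gaussian or log-concave covariates \cite{ckm,dikz,dikr,dkm}. Some of these works allow fully adversarial labels, so they are not comparable with ours.

Two lines of distribution-free work are closest. The first learns noiseless intersections and other Boolean functions of halfspaces \cite{kos,ks}, using the rational approximations of Newman \cite{newman} in the manner of \cite{brs}. See \cite{telgarsky} for such approximations of networks. The second learns one halfspace with Massart noise of rate at most $\eta$ to error $\eta+\eps$ \cite{dgt,ckmy}. From \cite{ckmy} we take the idea of reweighting by a function of $x$ and of the current iterate.

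Reweighting pseudo-distributions by polynomials appears in \cite{bks}. Our dimension count is akin to the one Simon \cite{simon} uses for Christoffel--Darboux kernels. We also use online gradient descent \cite{zinkevich}, with the distance penalty of \cite{co} in place of a projection. The use of periodicity in our lower bound follows \cite{szb,tiegel}.

\subsection{Notation}
We write $[k]=\{1,\dots,k\}$, $z_+=\max(z,0)$ and $\|\cdot\|$ for the Euclidean norm. For a multi-index $\alpha$, $a^\alpha=\prod_ia_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. A polynomial is identified with its coefficient vector, so $\|p\|_1$ is the sum of its absolute coefficients. All functions of the data are assumed measurable.

\section{Main Results: Algorithm and Theoretical Guarantees}

\subsection{Algorithm}
\label{subsec:algo}
Fix integers $q,s\ge1$ and $\delta,\rho,\eps\in(0,1)$. Let $u=\lceil\log_2(16s/\delta)\rceil$, and let $D$ be the least positive integer with
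\begin{align}\label{eq:D}
D\ge\frac{8uq^2s}{\delta}\log_2\frac{108D}{\rho}.
\end{align}
Set
\begin{gather*}
M=2D-1,\qquad h=\frac{\rho}{6D},\qquad H=\lceil3/h\rceil^{qM},\\
n=H^3\lceil30/\eps\rceil^2,\qquad\gamma=\frac1{6\sqrt{Hn}}.
\end{gather*}
Then $D=O\big(\frac{uq^2s}{\delta}\log\frac{2qs}{\delta\rho}\big)$ and $\log H=O(\Psi)$. With $1/h_0=\lceil30qMH/\eps\rceil$, define the grids
\[
\Gamma=(h_0\Z\cap[-1,1])^q,\qquad\Xi=\{0,h,\dots,(M-1)h\}^q .
\]
Note that $\Xi\subseteq[0,\rho/3]^q$ and $h_0\le\rho/3$. Throughout, $\xi$ is a fresh uniform element of $\Xi$.

Let $\cP$ be the space of polynomials in $a\in\R^q$ of degree less than $M$ in each variable. Let $\Phi(a)=(a^\alpha)_\alpha$ list its monomials, so that $p(a)=\langle p,\Phi(a)\rangle$. Let $V\subseteq\cP$ consist of the polynomials of degree less than $D$ in each variable, and let $v(a)$ list the monomials of $V$.

The iterate is a family of tensors $W=(W_\alpha)$, with one $W_\alpha\in(\R^d)^{\otimes|\alpha|}$ for each monomial of $\cP$. It assigns to $x$ the \emph{pseudo-moments}
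\[
\mu(W,x)=\big(\langle W_\alpha,x^{\otimes|\alpha|}\rangle\big)_\alpha .
\]
Like gradient EM, the method alternates between computing probabilities and taking a gradient step. It differs in that the latent variable is the index vector and the step is taken in $W$. The probabilities are computed from $(W,x)$ as follows.

\emph{1) Match moments.} With $\mu=\mu(W,x)$, find a distribution $\nu_0$ on $\Gamma$ that minimizes $\Delta=\|\mu-\E_{\nu_0}\Phi\|_\infty$. Linear programming duality also gives $Z\in\cP$ with
\begin{align}\label{eq:dual}
\|Z\|_1\le1,\qquad\langle Z,\mu-\Phi(b)\rangle\ge\Delta\quad\forall b\in\Gamma .
\end{align}

\emph{2) Reweight.} Let $\nu$ be the law of $b+\xi$ with $b\sim\nu_0$. Form the normalized Christoffel--Darboux kernel
\[
K(a)=D^{-q}\,v(a)^\top\big(\E_\nu[vv^\top]\big)^{-1}v(a).
\]
The matrix is invertible by Lemma~\ref{lem:interp}. We have $K\in\cP$, $K\ge0$ and $\E_\nu K=1$, so $K\nu$ is a probability measure.

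\emph{3) Predict.} Let $\pi(W,x)$ be the law of $a+\xi$ with $a\sim K\nu$.

Once $y$ is revealed, we solve the linear program
\begin{align}\label{eq:lp}
\begin{split}
&\text{maximize }\ \E_\nu G\ \text{ over }G\in\cP,\ \text{ subject to}\\
&G(a)\le K(a)\,\E_\xi\ell(a+\xi;x,y)\quad\forall a\in\Gamma+\Xi .
\end{split}
\end{align}
The zero polynomial is feasible and the objective is at most one, so an optimum exists.

\begin{algorithm}[t]
\caption{Lifted Gradient EM}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\{x_t,y_t\}_{t=1}^n$, level $\sigma$, step size $\gamma$
\STATE \textbf{Initialization:} $W^{(1)}=0$
\FOR{$t=1,\dots,n$}
\STATE \underline{Compute Probabilities:}
\STATE Obtain $Z_t,\nu_t,K_t,\pi_t$ from $(W^{(t)},x_t)$ by Steps 1--3
\STATE \underline{Gradient Step:}
\STATE Let $G_t$ solve \eqref{eq:lp} for $(x_t,y_t)$, and set
\begin{align*}
U_t(a)&=\E_\xi\big[(G_t-\sigma K_t)(a+\xi)\big],\\
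Y_t&=U_t+3HZ_t,\\
W^{(t+1)}_\alpha&=W^{(t)}_\alpha-\gamma\,Y_{t,\alpha}\,x_t^{\otimes|\alpha|}\quad\forall\alpha
\end{align*}
\ENDFOR
\STATE \textbf{Output:} the map $x\mapsto\hat\pi_x=\frac1n\sum_{t=1}^n\pi(W^{(t)},x)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the whole procedure. The tensors are never formed, because
\begin{align}\label{eq:kernel}
\mu(W^{(t)},x)_\alpha=-\gamma\sum_{i<t}Y_{i,\alpha}\langle x_i,x\rangle^{|\alpha|}.
\end{align}

\subsection{Theoretical Guarantees}
\label{subsec:guarantee}
Running times count an evaluation of $\ell$ as one step, and omit a polynomial factor in the bit length of the input numbers.

\begin{theorem}[Semialgebraic Losses]\label{thm:main}
Under Assumptions~\ref{asm:alg} and~\ref{asm:mis}, Algorithm~\ref{alg} uses $n=\eps^{-2}e^{O(\Psi)}$ samples, and with probability at least $1-2e^{-2H}$ its output satisfies
\[
\E_{(x,y)\sim\mathcal D}\,\ell_\delta(\hat\pi_x;x,y)\le\sigma+\eps .
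\]
In particular, the prediction $a\sim\hat\pi_x$ has risk at most $\sigma+\eps+\delta$. Training, and computing $\hat\pi_x$ for a given $x$, take time $d\,n^{O(q)}$.
\end{theorem}

\begin{theorem}[General Agnostic Mixtures]\label{thm:mix}
Let the base loss $\varphi\in[0,1]$ have $q_0$ indices and satisfy Assumption~\ref{asm:alg} with complexity $s_0$. Put $q=kq_0$. With the resources and success probability of Theorem~\ref{thm:main}, one obtains the following randomized list predictors.
\begin{enumerate}
\item[(i)] Suppose the min-loss satisfies Assumption~\ref{asm:mis}, and take $s=ks_0$. For every integer $T\ge1$, there is a list of size $kT$ with expected min-loss at most
\[
\frac{\sigma+\eps}{1-\delta}+\delta^T .
\]
\item[(ii)] Suppose also that $\varphi(a_j;x,y)=\psi(g(a_j);x,y)$, where $g$ is a real function that the learner can evaluate and $\psi(\cdot\,;x,y)$ is quasi-convex. If $\delta<1/(k+1)$, there is a list of size $k$ with expected min-loss at most
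\[
\frac{\sigma+\eps}{1-(k+1)\delta}.
\]
\item[(iii)] Suppose instead that the soft-min loss satisfies Assumption~\ref{asm:mis} for a given $\beta\ge0$, and take $s=\lceil ks_0(1+2\log k)/\delta\rceil$. There is a list of size $k$ with expected soft-min loss at most $\sigma+\eps+3\delta$.
\end{enumerate}
\end{theorem}

In the problem $\mathrm{LWE}(m,Q)$ \cite{regev}, one receives independent samples $(z,b)$ with $z$ uniform in $\Z_Q^m$. The task is to decide whether $b$ is uniform and independent of $z$, or $b=\langle z,\zeta\rangle+e\bmod Q$ for a secret $\zeta$. We allow any error distribution with $|e|\le Q/8$.

\begin{theorem}[Lower Bound]\label{thm:lwe}
Let $6\le s\le m$ and $Q\ge6$. Put $q=1$, $d=mQ$ and $\rho=1/(8m^2Q)$. There are a loss of complexity at most $s$ and a number $\delta=\Theta(s/m)$ with the following property. Suppose that, whenever Assumption~\ref{asm:mis} holds with $\sigma=0$, a learner returns a predictor of risk at most $\delta$ with probability at least $2/3$. If training and prediction take time $\mathsf T$, then $\mathrm{LWE}(m,Q)$ can be decided with constant advantage in time $\mathsf T\cdot\mathrm{poly}(m,Q)$.
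\end{theorem}

The proofs are in Section~\ref{sec:proof}.

\begin{remark}[Tightness]
LWE with suitable $Q=\mathrm{poly}(m)$ and truncated Gaussian errors is conjectured to need time $2^{\Omega(m)}$. In that case $\mathsf T\ge2^{\Omega(s/\delta)}$. On the same instances, Theorem~\ref{thm:main} takes time $2^{O((s/\delta)\log^3m)}$.
\end{remark}

\begin{remark}[Dependence on the Margin]
For fixed $q,s,\delta$, the time is $d\,\mathrm{poly}(1/\eps)(2/\rho)^{O(\log(2/\rho))}$. This has the same form as the bound of \cite{ks} for noiseless intersections of two halfspaces, a special case for which we know of no polynomial bound. With $k=1$, Theorem~\ref{thm:mix}(ii) learns any given Boolean function of $q$ unknown halfspaces with margin above $\rho$, under Massart noise $\eta$, to error $(\eta+\eps)/(1-2\delta)$.
\end{remark}

\begin{remark}[Almost Sure Misspecification]
In the setting of (ii), let $\varphi$ be $L$-Lipschitz, and suppose as in \cite{ghosh} that the target has min-loss at most $\sigma_0$ almost surely. Apply (ii) to the loss $\one\{\psi>\sigma_0+L\rho\}$, with $\sigma=0$ and $\delta=1/(2k+2)$. The resulting $k$ predictions have min-loss at most $\sigma_0+L\rho$, except with probability $2\eps$.
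\end{remark}

\begin{remark}[Heavy Tails and Unknown $\sigma$]
Conditioning on $\|x\|\le R$ preserves Assumption~\ref{asm:mis}, and rescaling replaces $\rho$ by $\rho/R$. So unbounded covariates cost $\Pr(\|x\|>R)$ in the risk, and $R$ enters $\Psi$ only logarithmically. If $\sigma$ is unknown, one can try all multiples of $\eps$ and compare trimmed losses on held-out data, losing $O(\eps)$.
\end{remark}

\begin{remark}[Scope]
The benchmark $\sigma$ bounds the conditional risk at every $x$, and it can exceed the optimal average risk. We do not recover parameters, and we do not cover convex losses with unboundedly many indices. Hence our theorems do not imply the local result of \cite{ghosh}. The exponents are large, and we make no claim of practicality.
\end{remark}

\subsection{Proof Sketch}
The polynomial $G_t-\sigma K_t$ is evaluated in two ways. Near the true index vector, it is at most $K_t\cdot(\ell^\rho-\sigma)$. Since $K_t$ is nonnegative and was fixed before $y_t$ was seen, this has nonpositive mean. Under the learner's own moments, it is at least the trimmed loss minus $\sigma$. So whenever the trimmed loss exceeds $\sigma$, the update separates the iterate from the lifted target on average. The regret bound of gradient descent limits how long this can go on.

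The second evaluation is the heart of the proof. The kernel $K$ is the average of the squares of \emph{any} orthonormal basis of $V$. Given a rational function $A/B$ of low degree, the multiples of $B$ form a subspace of $V$ of almost full dimension. Choose the basis to begin with a basis of this subspace. For those basis elements, the square times $A/B$ is a polynomial, and the remaining elements carry little mass. The basis depends on $B$, and hence on $y$, but $K$ does not.

\subsection{Conclusion and Open Problems}
A uniform bound on the conditional risk makes every fixed semialgebraic multi-index model, and every fixed mixture of such models, learnable in quasi-polynomial time under any covariate distribution. Several questions remain. Can the dependence on $1/\rho$ be made polynomial? What is the right dependence on $q$? Competing with the optimal average risk is hard in polynomial time even for one halfspace \cite{tiegel}. Is it possible in quasi-polynomial time when $\delta$ is constant?

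\newpage
\section{Proof of the Theorems}
\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We use Lemmas~\ref{lem:interp} and~\ref{lem:cert}, which are proved in Section~\ref{subsec:aux}.

\emph{Shorthand:} Write $\mu_t=\mu(W^{(t)},x_t)$, $a_t^*=a^*(x_t)$ and $L_t=\ell_\delta(\pi_t;x_t,y_t)$. Let $b_t$ be a point of $\Gamma$ nearest to $a_t^*$, with ties broken by a fixed rule. Define the lifted target by
\[
W_\alpha^*=(w_1^*)^{\otimes\alpha_1}\otimes\dots\otimes(w_q^*)^{\otimes\alpha_q}.
\]
Then $\mu(W^*,x)=\Phi(a^*(x))$ and $\|W^*\|^2\le M^q\le H$.

\emph{Size of the update:} We have $G_t\le K_t$ on the support of $\nu_t$, and $\E_{\nu_t}G_t\ge0$. Hence $\E_{\nu_t}|G_t|\le2\E_{\nu_t}(G_t)_+\le2$, and so $\E_{\nu_t}|G_t-\sigma K_t|\le3$. Lemma~\ref{lem:interp} gives
\begin{align}\label{eq:norm}
\|U_t\|_1\le3H,\qquad\|Y_t\|_1\le6H .
\end{align}

\emph{Regret:} The step direction $\nabla_t=(Y_{t,\alpha}x_t^{\otimes|\alpha|})_\alpha$ has norm at most $6H$, and
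\[
\langle\nabla_t,W^{(t)}-W^*\rangle=\langle Y_t,\mu_t-\Phi(a_t^*)\rangle .
\]
Expanding $\|W^{(t+1)}-W^*\|^2$ and summing over $t$, we get
\begin{align*}
\frac1n\sum_t\langle Y_t,\mu_t-\Phi(a_t^*)\rangle&\le\frac{H}{2\gamma n}+18\gamma H^2\\
&=\frac{6H^{3/2}}{\sqrt n}\le\frac\eps5 .
\end{align*}
Also $\|\Phi(a_t^*)-\Phi(b_t)\|_\infty\le qMh_0\le\eps/(30H)$. Therefore
\begin{align}\label{eq:regret}
\frac1n\sum_t\langle Y_t,\mu_t-\Phi(b_t)\rangle\le\frac{2\eps}5 .
\end{align}

\emph{The learner's side:} Let $\nu_0$ and $\Delta$ come from Step~1 in round $t$. By \eqref{eq:norm},
\[
\langle U_t,\mu_t\rangle\ge\E_{\nu_0}U_t-3H\Delta .
\]
By the definition of $U_t$ and Lemma~\ref{lem:cert},
\[
\E_{\nu_0}U_t=\E_{\nu_t}G_t-\sigma\ge L_t-\sigma .
\]
By \eqref{eq:dual}, $\langle3HZ_t,\mu_t-\Phi(b_t)\rangle\ge3H\Delta$. The terms in $\Delta$ cancel, and we obtain
\begin{align}\label{eq:learner}
\langle Y_t,\mu_t-\Phi(b_t)\rangle\ge L_t-\sigma-U_t(b_t).
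\end{align}

\emph{The target's side:} Every point of $b_t+\Xi+\Xi$ is within $\rho$ of $a_t^*$ in $\|\cdot\|_\infty$. So the constraints of \eqref{eq:lp} give
\[
U_t(b_t)\le\E_\xi[K_t(b_t+\xi)]\cdot\big(\ell^\rho(a_t^*;x_t,y_t)-\sigma\big).
\]
The first factor lies in $[0,H]$ by Lemma~\ref{lem:interp}, and it is determined by $x_t$ and the earlier samples. By Assumption~\ref{asm:mis}, $U_t(b_t)$ has nonpositive mean given the earlier samples. It lies in $[-3H,3H]$ by \eqref{eq:norm}. The Azuma--Hoeffding inequality yields
\begin{align}\label{eq:azuma}
\Pr\Big(\frac1n\sum_tU_t(b_t)>\frac\eps5\Big)\le\exp\Big(-\frac{2n\eps^2}{900H^2}\Big)\le e^{-2H}.
\end{align}

\emph{Completing the proof:} By \eqref{eq:regret}, \eqref{eq:learner} and \eqref{eq:azuma}, we have $\frac1n\sum_tL_t\le\sigma+3\eps/5$ except with probability $e^{-2H}$. Given the earlier samples, $L_t\in[0,1]$ has mean
\[
\bar L_t=\E_{(x,y)\sim\mathcal D}\,\ell_\delta(\pi(W^{(t)},x);x,y).
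\]
A second use of Azuma--Hoeffding gives $\frac1n\sum_t\bar L_t\le\sigma+4\eps/5$, with total failure probability at most $2e^{-2H}$. The trimmed loss \eqref{eq:trim} is convex in $\pi$, so the same bound holds for $\hat\pi$. The bound on the risk follows from \eqref{eq:untrim}.

\emph{Running time:} By \eqref{eq:kernel}, the dimension enters only through $O(n^2)$ inner products. Each round solves linear programs and a linear system of size $n^{O(q)}$. To keep bit lengths from growing across rounds, truncate the coefficients of $Y_t$ toward zero after $C\log n$ binary places. This preserves \eqref{eq:norm}. Since $\|\mu_t\|_\infty\le6\gamma Hn=\sqrt{Hn}$, it changes the left side of \eqref{eq:learner} by at most $\eps/5$ when $C$ is a large universal constant. The bound above leaves room for this error. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mix}}
A superlevel set of the min-loss is an intersection of $k$ sets of complexity at most $s_0$. So in (i) and (ii), Theorem~\ref{thm:main} applies with $s=ks_0$. It remains to turn $\pi=\hat\pi_x$ into a list without using $y$.

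\emph{Part (i):} Concatenate $T$ independent draws from $\pi$. If $P=\pi\{\ell>\tau\}$, the long list has min-loss above $\tau$ with probability $P^T$. By monotonicity on $[0,\delta]$ and convexity on $[\delta,1]$,
\[
P^T\le\delta^T+\frac{(P-\delta)_+}{1-\delta}.
\]
Now integrate over $\tau\in[0,1]$ and over $(x,y)$.

\emph{Part (ii):} We use systematic sampling. Let $\omega$ be the sum over $j\in[k]$ of the laws of $g(a_j)$ under $\pi$. It is a finitely supported measure of mass $k$. For $z\in(0,k]$, let $\Theta(z)$ be the least $c$ with $\omega((-\infty,c])\ge z$. Draw $X$ uniformly from $(k\delta,1-\delta)$, and output
\[
\Theta\big(X+j(1-\delta)\big),\qquad j=0,\dots,k-1 .
\]
These $k$ arguments are exactly the points of the progression $X+(1-\delta)\Z$ that lie in $(0,k]$.

Let $I$ be an interval. Then $\Theta^{-1}(I)$ is a subinterval of $(0,k]$ of length $\omega(I)$. The offsets in $[0,1-\delta)$ whose progression avoids it have measure $(1-\delta-\omega(I))_+$. Hence
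\[
\Pr(\text{the list misses }I)\le\frac{(1-\omega(I)-\delta)_+}{1-(k+1)\delta}.
\]
Take $I=\{c:\psi(c;x,y)\le\tau\}$. The list misses $I$ exactly when its min-loss exceeds $\tau$. By the union bound, $1-\omega(I)\le\pi\{\ell>\tau\}$. Integrating over $\tau$ bounds the expected min-loss by $\ell_\delta(\pi;x,y)/(1-(k+1)\delta)$, as required.

\emph{Part (iii):} Write $\bar F=\sum_jp_jF_j$ for \eqref{eq:softmin}. We have
\[
\partial\bar F/\partial F_j=p_j\big(1-\beta(F_j-\bar F)\big).
\]
Moreover $\sum_jp_j|F_j-\bar F|\le2(\bar F-\min_lF_l)$, and
\[
\beta(\bar F-\min_lF_l)=\sum_jp_j\log\frac{\max_lp_l}{p_j}\le\log k .
\]
So $\bar F$ is $(1+2\log k)$-Lipschitz for $\|\cdot\|_\infty$, whatever $\beta$ is.

Put $\delta'=\delta/(1+2\log k)$, and replace each $F_j$ by $\delta'\cdot\#\{i\ge1:F_j>i\delta'\}$. The new soft-min loss lies in $[0,1]$ and is within $\delta$ of the old one. It is determined by membership in at most $k/\delta'$ sets of complexity $s_0$. It therefore satisfies Assumption~\ref{asm:alg} with the stated $s$, and Assumption~\ref{asm:mis} at level $\min(\sigma+\delta,1)$. By Theorem~\ref{thm:main}, one draw from $\hat\pi_x$ has risk at most $\sigma+\eps+2\delta$ for the new loss. Returning to the old loss costs another $\delta$. \hfill$\square$

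\subsection{Proof of Theorem~\ref{thm:lwe}}
Let $r=\lfloor s/2\rfloor-2\ge s/7$, $B=\lceil(m+2)/r\rceil$ and $\delta=1/(6B)$. Then $\delta=\Theta(s/m)$. Split $I=[-1,Br-1)$ into half-open intervals $I_1,\dots,I_B$ of length $r$.

Given a sample $(z,b)$, let $x\in\R^{[m]\times\Z_Q}$ have entry $1/m$ at the positions $(i,z_i)$ and zero elsewhere. Let $y=(b,J)$, with $J$ uniform in $[B]$ and independent. For $a\in\R$, write $A=m^2Qa$. Set $\ell(a;x,y)=1$ if $A\notin I$, or if
\[
A\in I_J\quad\text{and}\quad\mathrm{dist}(A-b/Q,\Z)>1/4 .
\]
Set $\ell=0$ otherwise. This function of $a$ has at most $2r+4\le s$ breakpoints, so Assumption~\ref{asm:alg} holds.

Suppose that $b=\langle z,\zeta\rangle+e\bmod Q$. Let the $(i,c)$ entry of $w^*$ be the fractional part of $c\zeta_i/Q$, divided by $mQ$. Then $\|w^*\|\le1$. The number $A^*=m^2Q\langle w^*,x\rangle$ lies in $[0,m)$ and equals $(b-e)/Q$ modulo one. Changing $a^*(x)$ by at most $\rho$ changes $A^*$ by at most $1/8$. The result stays in $I$ and within $1/4$ of $b/Q+\Z$. So Assumption~\ref{asm:mis} holds with $\sigma=0$, and the learner reaches risk $1/(6B)$ with probability at least $2/3$.

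Suppose instead that $b$ is uniform. Then $y$ is independent of $x$. A prediction with $A\notin I$ has loss one. A prediction with $A\in I$ has expected loss at least $\frac1B(\frac12-\frac1Q)\ge\frac1{3B}$. So every predictor has risk at least $1/(3B)$.

Run the learner with a time limit, and test its predictor on $O(B^2)$ fresh samples, charging loss one for a timeout. Comparing the average loss with $1/(4B)$ distinguishes the two cases with constant advantage, by Hoeffding's inequality. \hfill$\square$

\subsection{Auxiliary Lemmas}
\label{subsec:aux}
In this subsection $\nu_0$ is any distribution on $\Gamma$, and $\nu,K,\pi$ are built from it by Steps 2 and 3. We use one elementary fact twice. Given $e+1$ nodes in $[-2,2]$ at mutual distance at least $h$, each Lagrange basis polynomial satisfies
\begin{align}\label{eq:lagrange}
\Big\|\prod_{i\ne j}\frac{z-z_i}{z_j-z_i}\Big\|_1\le(3/h)^e .
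\end{align}

\begin{lemma}\label{lem:interp}
For every $p\in\cP$ and $c\in\Xi$,
\[
\|p(\cdot+c)\|_1\le H\,\E_\nu|p| .
\]
In particular, the $L^2(\nu)$ inner product is nondegenerate on $V$, and $\|\E_\xi\,p(\cdot+\xi)\|_1\le H\,\E_\nu|p|$.
\end{lemma}

\emph{Proof of Lemma:} Fix $b\in\Gamma$. Interpolate $p(\cdot+c)$ on the product grid $b-c+\Xi\subseteq[-2,2]^q$, which has $M$ nodes in each coordinate. By \eqref{eq:lagrange} and $M\le3/h$,
\begin{align*}
\|p(\cdot+c)\|_1&\le(3/h)^{q(M-1)}M^q\,\E_\xi|p(b+\xi)|\\
&\le H\,\E_\xi|p(b+\xi)| .
\end{align*}
Average over $b\sim\nu_0$. \hfill$\square$

\begin{lemma}[One Weight for All Denominators]\label{lem:cd}
Let $A,B$ be polynomials of degree at most $r<D$, with $B>0$ on $\R^q$. There is $K'\in\cP$ such that
\[
0\le K'\le K,\quad K'\frac AB\in\cP,\quad\E_\nu[K-K']\le\frac{qr}D .
\]
\end{lemma}

\emph{Proof of Lemma:} For every $L^2(\nu)$-orthonormal basis $(f_i)$ of $V$, we have $K=D^{-q}\sum_if_i^2$. Let $V'$ be the space of polynomials of degree less than $D-r$ in each variable. Then $BV'$ is a subspace of $V$ of dimension $(D-r)^q$. Take an orthonormal basis $(Bg_i)$ of it, and put
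\[
K'=D^{-q}\sum_iB^2g_i^2 .
\]
Extending this basis to $V$ shows that $K'\le K$. The function $K'A/B=D^{-q}\sum_iABg_i^2$ is a polynomial of degree at most $2r+2(D-r-1)<M$ in each variable. Finally, $\E_\nu K'=(1-r/D)^q\ge1-qr/D$. \hfill$\square$

\begin{lemma}\label{lem:rat}
Let $E$ have complexity at most $s$. There is a rational function $R=A/B$, with $B>0$ and $0\le R\le1$ on $\R^q$ and with $\deg A,\deg B\le\delta D/(2q)$, such that
\begin{align}
R&\le\one_E+\delta/8\quad\text{on }[-2,2]^q,\label{eq:up}\\
\E_\xi R(a+\xi)&\ge\E_\xi\one_E(a+\xi)-\delta/4\label{eq:low}
\end{align}
for every $a\in\Gamma+\Xi$.
\end{lemma}

\emph{Proof of Lemma:} Let $p_1,p_2,\dots$ be the nonconstant polynomials that describe $E$, and let $e_i=\deg p_i$. There are at most $s$ of them, and $\sum_ie_i\le s$. Rescale $p_i$ by a positive number so that its largest absolute coefficient is $3^{-qe_i}$. On $[-2,2]^q$ we then have $|p_i|\le3^{-qe_i}(1+2q)^{e_i}\le1$.

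\emph{Small values are rare.} Consider a univariate polynomial of degree at most $e$ with largest absolute coefficient $c>0$. Among $h$-separated nodes in $[-2,2]$, at most $e$ can give an absolute value below $(h/6)^ec$. Otherwise \eqref{eq:lagrange} would make every coefficient smaller than $(e+1)2^{-e}c\le c$.

Fix $a\in\Gamma+\Xi$, and substitute the coordinates of $a+\xi$ into $p_i$ one at a time. At each step, apply the preceding observation to the univariate coefficient polynomial that contains the current largest coefficient. Except with probability $e_i/M$, the largest absolute coefficient after the step is at least $(h/6)^{e_i}$ times its previous value. Put $\kappa_i=\lceil qe_i\log_2(18/h)\rceil$. The union bound and \eqref{eq:D} give
\begin{align}\label{eq:small}
\Pr_\xi\big(\exists i:|p_i(a+\xi)|<2^{-\kappa_i}\big)\le\frac{qs}M\le\frac\delta8 .
\end{align}

\emph{Rational sign tests.} We modify the construction of \cite{newman,brs} so that it may abstain near zero. For an integer $\kappa\ge1$, let $N(z)=\prod_{j=0}^\kappa(z+2^{-j})$ and
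\[
R^\kappa_\pm(z)=\frac{N(\pm z)^{2u}}{N(z)^{2u}+N(-z)^{2u}+2^uN(0)^{2u}} .
\]
These two functions are nonnegative, their sum is at most one, and their denominator is positive.

Let $z\in[2^{-\kappa},1]$. Some $j\le\kappa$ has $2^{-j}\le z\le2^{1-j}$, so comparing factors gives $|N(-z)|\le N(z)/3$. The factor $j=\kappa$ gives $N(0)\le N(z)/2$. For $z\in[-2^{-\kappa},0]$ we have $0\le N(z)\le N(0)$. It follows that
\begin{align*}
R^\kappa_+&\le2^{-u}&&\text{on }[-1,0],\\
R^\kappa_+&\ge1-2^{1-u}&&\text{on }[2^{-\kappa},1].
\end{align*}
The mirror statements hold for $R^\kappa_-(z)=R^\kappa_+(-z)$.

\emph{Combining the tests.} For a point $b$, draw independent symbols $\chi_i$. Let $\chi_i=\pm$ with probability $R_\pm^{\kappa_i}(p_i(b))$, and let $\chi_i$ abstain otherwise. Define $R(b)$ as the probability that no symbol abstains and that $\chi$ is the sign vector of some point of $E$.

Then $0\le R\le1$ and $R=A/B$, where $B$ is the product of the denominators. By \eqref{eq:D}, the degrees of $A$ and $B$ are at most
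\[
\sum_i2u(\kappa_i+1)e_i\le4uqs\log_2\frac{18}h\le\frac{\delta D}{2q}.
\]
Let $b\in[-2,2]^q$. If $b\notin E$, the event defining $R(b)$ requires some $\chi_i$ to report a wrong sign. This has probability at most $s2^{1-u}\le\delta/8$, which proves \eqref{eq:up}. If $b\in E$ and $|p_i(b)|\ge2^{-\kappa_i}$ for all $i$, then all symbols are correct with probability at least $1-\delta/8$. Together with \eqref{eq:small}, this proves \eqref{eq:low}. \hfill$\square$

\begin{lemma}\label{lem:cert}
Under Assumption~\ref{asm:alg}, for every $(x,y)$, the value of \eqref{eq:lp} is at least $\ell_\delta(\pi;x,y)$.
\end{lemma}

\emph{Proof of Lemma:} First let $E$ be a set of complexity at most $s$, and take $R$ from Lemma~\ref{lem:rat}. For $c\in\Xi$, apply Lemma~\ref{lem:cd} to $R(\cdot+c)$ and call the result $K'_c$. Put
\[
G_c=K'_c\cdot\big(R(\cdot+c)-\delta/8\big)\in\cP .
\]
By \eqref{eq:up}, $G_c(a)\le K(a)\one_E(a+c)$ on $\Gamma+\Xi$. Since $0\le R\le1$ and $\E_\nu[K-K'_c]\le\delta/2$,
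\[
\E_\nu G_c\ge\E_{a\sim\nu}\big[K(a)R(a+c)\big]-\delta/2-\delta/8 .
\]
Average over $c\in\Xi$. By \eqref{eq:low} and the definition of $\pi$, the averaged polynomial has $\nu$-mean at least $\pi(E)-\delta$. If $\pi(E)<\delta$, use the zero polynomial instead. In both cases we get $G_E\in\cP$ with
\begin{align*}
G_E(a)&\le K(a)\,\E_\xi\one_E(a+\xi)\quad\forall a\in\Gamma+\Xi,\\
\E_\nu G_E&\ge(\pi(E)-\delta)_+ .
\end{align*}

Now let $0=\tau_0<\tau_1<\dots<\tau_J$ consist of zero and the values of $\ell(\cdot\,;x,y)$ on the finite set $\Gamma+\Xi+\Xi$. This set contains the support of $\pi$. On it,
\[
\ell=\sum_{i<J}(\tau_{i+1}-\tau_i)\one_{E_i},\qquad E_i=\{\ell>\tau_i\}.
\]
Hence $G=\sum_{i<J}(\tau_{i+1}-\tau_i)G_{E_i}$ is feasible for \eqref{eq:lp}, and
\[
\E_\nu G\ge\sum_{i<J}(\tau_{i+1}-\tau_i)(\pi(E_i)-\delta)_+=\ell_\delta(\pi;x,y).
\]
This proves the lemma. \hfill$\square$

\end{document}
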